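# How Often Can a Harder Push Hurt? The Exact Reversal Exponent of the P-Norm Push

Claude

*Autonomous unpublished manuscript*

## Abstract

The P-Norm Push is a ranking algorithm whose parameter $p$ sets the emphasis on the top of the list. We ask how irregularly the exact minimizer of its objective can depend on $p$. A *reversal* occurs when raising $p$ produces a list whose training error exceeds, by at least $\varepsilon$, the error that the earlier list had at margin $\theta$. Fix $\varepsilon\in(0,1)$. For $P\ge2$ and $0<\theta\le1$, we prove that the largest possible number of successive reversals in $1\le p\le P$ is $e^{wP/2}/\theta$, up to factors polynomial in $P$, where $we^{w+1}=(1-\varepsilon)/\varepsilon$. Error may be measured by the AUC or by any fixed finite norm of the heights. The upper bound is independent of the numbers of examples and features, and the lower bound needs only six real-valued features. The same exponent governs the cost of choosing $p$: grid search attains it, and under the Strong Exponential Time Hypothesis no algorithm improves it. Without a margin requirement, it is NP-hard to tell whether increasing $p$ can change the ROC curve dramatically.

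**Keywords:** ranking, P-Norm Push, solution path, ROC, lower bounds

## 1. Introduction

A utility that ranks its equipment for inspection will visit only the first entries of the list, so mistakes there matter most. The P-Norm Push of Rudin (2009) was designed for such problems. It minimizes a convex objective with a parameter $p\ge1$. The choice $p=1$ gives RankBoost (Freund et al., 2003), and larger values charge more for negative examples that reach the top. A user typically tries a few values of $p$ and keeps the best list. This procedure presumes that little happens between the values tried.

Rudin proves that each $p$ determines a unique minimizer. She exhibits a reversal of polarity between two rankers as $p$ grows, and reports a fairly regular trend in experiments. Her first open problem (Section 9.1 of that paper) asks which data sets and hypothesis spaces let an increase in $p$ change the ROC curve dramatically. One would like to strengthen the uniqueness theorem to a guarantee that the list changes steadily with $p$. We determine how strong such a guarantee can be.

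There is a guarantee that holds for all training sets. The example weights move along a curve whose energy is at most $1/2$, and this limits the number of large changes in the list. The limit is exponential in the size of the push, and we construct examples that attain its exponent. In these examples the list alternates between being almost perfect with a constant margin and having constant error.

Solution paths have been studied for other convex methods. Gärtner et al. (2012) and Mairal and Yu (2012) show that the paths of the support vector machine and the Lasso can have exponentially many pieces as the dimension grows. Mairal and Yu, and Giesen et al. (2012), also bound the size of paths that approximate the *objective value*. We count changes of fixed size in the *ranking error*, and the growth is exponential in the parameter with the dimension held fixed. Sugishita and Carvalho (2025) prove that bilevel linear programming is NP-complete with one upper-level variable, by making a linear program read the digits of that variable. Sharma (2026) uses the path of Mairal and Yu to study the hardness of tuning the Lasso. Our hardness proof shares their idea of enumerating assignments along a path. The added difficulty is to do so at a cost that matches the upper bound.

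For the P-Norm Push itself, Menon and Williamson (2016) show that the optimal unrestricted scorer gives the same order for every $p$. The effects studied here therefore come from restricting the hypothesis space. We use the equivalence with P-Classification due to Ertekin and Rudin (2011). We know of no earlier bound on the number of reversals.

Section 2 describes the path of minimizers, and Section 3 explains the exponent informally. Sections 4 and 5 state the results on reversals and on choosing $p$. Section 6 discusses their scope. The upper bounds are proved in Section 7 and the lower bounds in Section 8.

Our contributions are a dimension-free stability bound for the P-Norm Push, examples that attain its exponent, and a conditional lower bound with the same exponent for choosing $p$.

## 2. The Path of Minimizers

A training set consists of positive examples $\mathbf x_1,\dots,\mathbf x_I$, negative examples $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_K$, and finitely many weak rankers $h_j$ with values in $[0,1]$. The P-Norm Push minimizes
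$$R_{p,\exp}(f)=\sum_k\Big(\sum_ie^{-(f(\mathbf x_i)-f(\tilde{\mathbf x}_k))}\Big)^p=\Big(\sum_ie^{-f(\mathbf x_i)}\Big)^p\sum_ke^{pf(\tilde{\mathbf x}_k)}$$
over real linear combinations $f$ of the weak rankers. By Theorem 4 of Rudin (2009), for $p\ge1$ there is a unique minimizer in the closure of the set of vectors $(e^{-(f(\mathbf x_i)-f(\tilde{\mathbf x}_k))})_{ik}$.

Write $\mathbb E_+$ and $\mathbb E_-$ for averages over the positive and negative examples. We judge lists by the empirical risks in Rudin's generalization bounds. For $\theta\ge0$ and $1\le r<\infty$, define the height and the risk by
$$H_{f,\theta}(k):=\frac1I\sum_i\mathbf 1_{[f(\mathbf x_i)-f(\tilde{\mathbf x}_k)\le\theta]},\qquad R_{r,\theta}(f):=\big(\mathbb E_-H_{f,\theta}^r\big)^{1/r}.$$
We drop $\theta$ when it is zero, so $\mathrm{AUC}(f)=1-R_1(f)$. The exponent $r$ stays fixed while $p$ varies.

Let $\mathcal V$ be the space of score vectors spanned by the weak rankers and the constant vector. The next lemma combines the equivalence of Ertekin and Rudin (2011) with a decomposition known for AdaBoost (Telgarsky, 2012; Mukherjee et al., 2013).

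**Lemma 1** *There is a set of "easy" examples, independent of $p$, such that the minimizer is represented by scores $f_p$ with the following properties. Easy positives have score $+\infty$ and easy negatives have score $-\infty$. On the other examples, $f_p$ agrees with an element of $\mathcal V$ and is smooth in $p$. The weights $u_p:=e^{-f_p}$ on positives and $v_p:=e^{pf_p}$ on negatives satisfy*
$$\mathbb E_+[u_pg]=\mathbb E_-[v_pg]\quad\text{for all }g\in\mathcal V,\qquad \mathbb E_+u_p=\mathbb E_-v_p\le1.\tag{1}$$
*If a finite linear combination minimizes $R_{p,\exp}$, it equals $f_p$ up to an additive constant.*

**Proof** Let $L_p(f):=\mathbb E_+e^{-f}+\frac1p\mathbb E_-e^{pf}$. Minimizing over a constant shift gives
$$\min_bL_p(f+b)=\Big(1+\frac1p\Big)\Big(\frac{R_{p,\exp}(f)}{I^pK}\Big)^{1/(p+1)},$$
so it suffices to minimize $L_p$ over $\mathcal V$.

Call $g\in\mathcal V$ *harmless* if $g\ge0$ on positives and $g\le0$ on negatives. Call an example easy if some harmless vector is nonzero there. By summing, we obtain a harmless $g^*$ whose support is exactly the set of easy examples. If $g$ has the harmless signs on the remaining examples, then $g+Tg^*$ is harmless for large $T$, so $g$ vanishes on those examples.

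Now delete the easy terms from $L_p$ and restrict $\mathcal V$ to the remaining examples. The resulting function tends to infinity along every ray and has a positive definite Hessian. It therefore has a unique minimizer, which is smooth in $p$ by the implicit function theorem. Extending it to an element of $\mathcal V$ and adding $Tg^*$, with $T\to\infty$, gives a minimizing sequence for $L_p$ with limit $f_p$.

The first identity in (1) is stationarity. Taking $g=1$ gives $\mathbb E_+u_p=\mathbb E_-v_p$, and comparison with $L_p(0)$ bounds this value by one. Finally, a finite minimizer forces $g^*=0$, since adding a nonzero $g^*$ lowers the objective. ■

## 3. Illustrating Where the Exponent Comes From

For $0<\varepsilon<1$, let $w(\varepsilon)>0$ solve $we^{w+1}=(1-\varepsilon)/\varepsilon$. In terms of the Lambert function,
$$w(\varepsilon)=W\Big(\frac{1-\varepsilon}{e\varepsilon}\Big).$$
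This function is smooth and decreasing, with $w(0.5)\approx0.28$ and $w(0.1)\approx1.10$. The two illustrations below are motivation and are not used in the proofs.

### 3.1 First Illustration: A High Negative with a Small Weight

Take one feature, before rescaling to $[0,1]$, with value $-a$ on a fraction $\varepsilon$ of the positives, $1$ on the other positives, and $0$ on the negatives. For every $p$, its coefficient $\lambda$ minimizes $(1-\varepsilon)e^{-\lambda}+\varepsilon e^{a\lambda}$. If $a=w(\varepsilon)$, then $\lambda=1$.

A further negative with score $-a$ would have height $\varepsilon$. Its term in the objective would be only $e^{-pw(\varepsilon)}$ times that of a negative with score zero. A hard push barely notices it.

### 3.2 Second Illustration: The Square Root

Suppose that most negatives have weight of order $e^{-pw}$, and that their scores oscillate $n$ times with constant amplitude while $p$ increases by one. The square roots of their weights then move at speed about $ne^{-pw/2}$. We will show that the integral of the squared speed is bounded. This suggests that $n$ can be as large as $e^{pw/2}$, and not much larger.

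## 4. A Sharp Bound on the Number of Reversals

Fix $r$ and $\varepsilon$. A *reversal* is a pair $p<q$ with
$$R_r(f_q)\ge R_{r,\theta}(f_p)+\varepsilon.$$
The margin, measured in the units of the exponential loss, prevents near ties from counting. Let $N(P,\theta)$ be the supremum, over all training sets, of the number of reversals $(p_l,q_l)$ that can be arranged as $1\le p_1<q_1\le p_2<q_2\le\dots\le P$.

**Theorem 2** *(Number of Reversals) Fix $1\le r<\infty$ and $0<\varepsilon<1$. There are $A_1,A_2>0$, depending only on $r$ and $\varepsilon$, such that for all $P\ge2$ and $0<\theta\le1$,*
$$A_1P^{-8r}\,\frac{e^{w(\varepsilon)P/2}}{\theta}-2\;\le\;N(P,\theta)\;\le\;A_2P^{1+r/2}\,\frac{e^{w(\varepsilon)P/2}}{\theta}.$$
*The lower bound holds with six weak rankers and $O(P^r)$ negative examples. All of its reversals lie in $[P-1,P]$, and each starts from a list with $R_{r,\theta}\le1/P$.*

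For a fixed margin, $P^{-1}\ln N(P,\theta)$ thus tends to $w(\varepsilon)/2$, whatever the values of $r$ and $\theta$. For fixed $P$, the number of reversals is $\Theta(1/\theta)$ as $\theta\to0$.

The upper bound rests on an estimate for the speed of the weights. A dot denotes differentiation in $p$, and easy examples contribute zero to all weighted averages. Define
$$\nu(p)^2:=\frac14\Big(\mathbb E_+\frac{\dot u_p^2}{u_p}+\mathbb E_-\frac{\dot v_p^2}{v_p}\Big).$$
Then $\nu(p)$ is the speed of the curve $(\sqrt{u_p},\sqrt{v_p})$ in the $L_2$ norm given by $\mathbb E_++\mathbb E_-$.

**Theorem 3** *(Energy of the Path) For every training set,*
$$\int_1^\infty\nu(p)^2\,dp\le\frac12,\qquad\text{and}\qquad\nu(p)\le\frac{1+\ln K}2\quad\text{for all }p\ge1.$$

## 5. The Cost of Choosing $p$

The same estimates tell us how fine a grid is sufficient.

**Theorem 4** *(Grid Search) Let $r,\varepsilon,P,\theta$ be as in Theorem 2. There is an evenly spaced grid in $[1,P]$ with*
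$$O\big(P^{1+r/2}(1+\ln K)\,e^{w(\varepsilon)P/2}/\theta\big)$$
*points such that the following holds on every training set with $K$ negatives. For each $p\in[1,P]$, the nearest grid point $q$ has $R_r(f_q)<R_{r,\theta}(f_p)+\varepsilon$. The implied constant depends only on $r$ and $\varepsilon$.*

An algorithm that inspects the data might hope to do much better than a grid. The next theorem limits that hope. Training sets are given as explicit tables of rational numbers. The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) implies that, for every $\gamma>0$, satisfiability of CNF formulas in $n$ variables cannot be decided in time $2^{(1-\gamma)n}$ times a polynomial in the formula length.

**Theorem 5** *(Hardness)*

*(a) Fix $0<\alpha<1/2$. Among training sets with $\mathrm{AUC}(f_1)\le\alpha$, it is NP-hard to distinguish these cases:*

- *some $p\in[1,2]$ has $\mathrm{AUC}(f_p)\ge1-\alpha$;*
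- *every $p\ge1$ has $\mathrm{AUC}(f_p)\le\alpha$.*

*(b) Fix $1\le r<\infty$ and $\varepsilon,\gamma\in(0,1)$. Given a training set and rational $\alpha$, $P\ge2$ and $\theta\in(0,1]$, consider distinguishing these cases:*

- *some $p\in[1,P]$ has $R_{r,\theta}(f_p)\le\alpha$;*
- *every $p\ge1$ has $R_r(f_p)\ge\alpha+\varepsilon$.*

*Under SETH, this cannot be done in time $e^{(1-\gamma)w(\varepsilon)P/2}$ times a polynomial in $1/\theta$ and the input length.*

Theorem 4 solves the problem in (b) with one minimization per grid point, so the exponents agree. Part (a) addresses Rudin's open problem. Unless $\mathsf P=\mathsf{NP}$, no property checkable in polynomial time characterizes the training sets on which increasing $p$ changes the ROC curve dramatically.

## 6. Discussion and Open Problems

### 6.1 Regularization and Early Stopping

Our results concern exact minimizers and training error. The constructions use real-valued features with a very large range of magnitudes, and the polynomial factors are large. They limit what can be proved in general and do not predict behavior on typical data. It remains open what happens with binary weak rankers, a norm penalty, or a small number of boosting rounds.

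### 6.2 Smaller Examples and Other Risks

The example with six weak rankers has exponentially many positives. Section 8.4 attains the same exponent with polynomially many examples and weak rankers. We do not know whether fewer than six weak rankers suffice, or what the correct power of $P$ is. We also leave open the case in which $r$ grows with $P$.

## 7. Proof of Theorem 3, Theorem 4 and the Upper Bound in Theorem 2

**Proof** *(Of Theorem 3)* We omit the subscript $p$. Define $\mathcal E(p):=\mathbb E_+[u\ln u-u]$. Then $\mathcal E\ge-1$ and $\dot{\mathcal E}=\mathbb E_+[\dot u\ln u]$. Taking $g=f$ in (1) gives
$$\mathbb E_+[u\ln u]=-\frac1p\mathbb E_-[v\ln v]\le\frac1{ep}.\tag{2}$$
In particular, $\mathcal E(1)\le1/e$.

Differentiating (1) gives $\mathbb E_+[\dot ug]=\mathbb E_-[\dot vg]$ for every $g\in\mathcal V$. At a given $p$, choose $g=f+p\dot f$. This equals $-\ln u-p\dot u/u$ on positives and $\dot v/v$ on negatives. Hence
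$$-\dot{\mathcal E}=p\,\mathbb E_+\frac{\dot u^2}u+\mathbb E_-\frac{\dot v^2}v\ge4\nu^2.\tag{3}$$
Integration yields $\int_1^\infty\nu^2\le(1+1/e)/4\le1/2$.

Next choose $g=f$ in the differentiated identity. By Cauchy–Schwarz and (3),
$$-\dot{\mathcal E}=\mathbb E_-[\dot vf]\le(-\dot{\mathcal E})^{1/2}\big(\mathbb E_-[vf^2]\big)^{1/2}.$$
Thus $4\nu^2\le\mathbb E_-[v\ln^2v]$. We have $\mathbb E_-v\le1$ and $v\le K$, while $v\ln^2v\le1$ for $v\le1$. So $4\nu^2\le1+\ln^2K$. ■

The next lemma shows that the weight in Section 3.1 is essentially the smallest possible.

**Lemma 6** *If $0<\tau<1$ and $H_{f_q}(k)\ge\tau$, then $f_q(\tilde{\mathbf x}_k)\ge-w(\tau)-1/(e\tau q)$.*

**Proof** Put $a=-f_q(\tilde{\mathbf x}_k)$. We may assume $a>0$. At least a fraction $\tau$ of the positives have $u_q\ge e^a$, and all positives have $u_q\ln u_q\ge-1/e$. By (2),
$$\tau ae^a-\frac{1-\tau}e\le\frac1{eq}.$$
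The claim follows because $W$ is increasing and 1-Lipschitz on $[0,\infty)$. ■

We now pass from weights to ranks.

**Lemma 7** *There is $A_0>0$, depending only on $r$ and $\varepsilon$, with the following property. Let $P\ge2$, $0<\theta\le1$ and*
$$\Delta:=A_0\theta P^{-r/2}e^{-w(\varepsilon)P/2}.$$
*If $p,q\in[1,P]$ and $\big|\int_p^q(1+\nu)\big|\le\Delta$, then $R_r(f_q)<R_{r,\theta}(f_p)+\varepsilon$.*

**Proof** Set
$$\tau=\varepsilon\Big(1-\frac1P\Big),\qquad\eta=\frac12\Big(\frac\varepsilon{2P}\Big)^r,$$
$$v_*=e^{-Pw(\tau)-1/(e\tau)},\qquad B=\ln\frac1\eta+w(\tau)+\frac1{e\tau}.$$
Since $w$ is Lipschitz on $[\varepsilon/2,\varepsilon]$, the number $v_*$ is at least a constant times $e^{-Pw(\varepsilon)}$. Also $B=O(\ln P)$. We can therefore choose $A_0$ so that
$$\Delta\le\min\Big\{\frac{\theta\sqrt{\eta v_*}}{10},\frac\theta{4B}\Big\}.$$
The hypothesis gives $|p-q|\le\Delta$ and
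$$\mathbb E_+(\sqrt{u_p}-\sqrt{u_q})^2+\mathbb E_-(\sqrt{v_p}-\sqrt{v_q})^2\le\frac{\theta^2\eta v_*}{100}.\tag{4}$$

We discard two sets of negatives. First discard those with $v_q>1/\eta$. By (1) they form a fraction at most $\eta$. By Lemma 6, every remaining negative with $H_{f_q}\ge\tau$ has $v_q\ge v_*$ and $|f_q|\le B$.

Among these last negatives, discard those with $f_p<f_q-\theta/2$. Each of them has
$$pf_p\le qf_q+|p-q|B-\theta/2\le qf_q-\theta/4,$$
and hence
$$\sqrt{v_q}-\sqrt{v_p}\ge(1-e^{-\theta/8})\sqrt{v_*}\ge\theta\sqrt{v_*}/10.$$
By (4), they too form a fraction at most $\eta$ of all negatives.

We claim that every undiscarded $k$ satisfies
$$H_{f_q}(k)\le H_{f_p,\theta}(k)+\tau.\tag{5}$$
This is clear if $H_{f_q}(k)<\tau$. Otherwise, let $i$ be counted by $H_{f_q}(k)$ but not by $H_{f_p,\theta}(k)$. Then
$$f_p(\mathbf x_i)>f_p(\tilde{\mathbf x}_k)+\theta\ge f_q(\tilde{\mathbf x}_k)+\theta/2\ge f_q(\mathbf x_i)+\theta/2.$$
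Moreover, $u_q(\mathbf x_i)\ge v_q(\tilde{\mathbf x}_k)^{-1/q}\ge\eta$. Thus $\sqrt{u_q}-\sqrt{u_p}\ge\theta\sqrt\eta/10$ at $\mathbf x_i$. By (4), the fraction of such positives is at most $v_*\le e^{-1/(e\tau)}\le\tau$. This proves (5).

Minkowski's inequality now gives
$$R_r(f_q)\le R_{r,\theta}(f_p)+\tau+(2\eta)^{1/r}<R_{r,\theta}(f_p)+\varepsilon.\qquad■$$

**Proof** *(Of the upper bound in Theorem 2, and of Theorem 4)* By Theorem 3 and Cauchy–Schwarz,
$$\int_1^P(1+\nu)\le P+\sqrt{P/2}\le2P.$$
By Lemma 7, each reversal uses more than $\Delta$ of this integral. Therefore $N(P,\theta)\le2P/\Delta$.

Since $1+\nu\le2+\ln K$, Lemma 7 also applies whenever $|p-q|\le\Delta/(2+\ln K)$. A grid with at most this spacing proves Theorem 4. ■

## 8. Proof of Theorem 5 and the Lower Bound in Theorem 2

We make the minimizer evaluate a piecewise linear circuit whose input is driven by $p$. The output moves a large group of low-weight negatives across a group of positives. Those negatives resist being moved, and the circuit amplifies their resistance. We first define a quantity that measures this amplification.

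### 8.1 Circuits and Their Load

A *circuit* has inputs $z_{-1}=s$ and $z_0=x$, and gates $z_1,\dots,z_G$. Gate $j$ has a finite nonempty set $\mathcal S_j$ of linear forms in $z_{-1},\dots,z_{j-1}$, and evaluates to their minimum. Let $Y(s,x)$ be the resulting value of $z_G$. It is positively homogeneous. We require that $\mathcal S_G$ contain the zero form, and that $Y(1,\xi)\ge-1$ for all real $\xi$. Let $J=\sum_j|\mathcal S_j|$.

Let $b_{lj}$ be the largest absolute coefficient of $z_j$ in a form of $\mathcal S_l$. Working backward from $j=G$ to $j=-1$, define
$$c_j:=1+2\sum_{l>\max(j,0)}b_{lj}c_l.$$
The *load* of the circuit is $C:=\sum_{j=-1}^Gc_j$. We also write $c(\mathbf z):=\sum_{j=1}^Gc_jz_j$.

For fixed inputs, an arbitrary vector $\mathbf z\in\mathbb R^G$ has *slacks* $d_j:=\min_{\ell\in\mathcal S_j}\ell(s,x,\mathbf z)-z_j$. Any choice of slacks determines $\mathbf z$ recursively. The next lemma says that a nearly feasible vector must have nearly the correct output if it nearly maximizes $c$.

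**Lemma 8** *Fix the inputs and $\delta>0$, and let $\hat{\mathbf z}$ have all slacks equal to $\delta$.*

*(a) We have $\hat z_G\le0$, $\;|\hat z_G-Y(s,x)|\le2C\delta$, and $|c(\hat{\mathbf z})|\le2C\max\{|s|,|x|,\delta\}$.*

*(b) If all slacks of $\mathbf z$ are at least $-\delta$, then $c(\mathbf z)+|z_G-\hat z_G|\le c(\hat{\mathbf z})+4C\delta$.*

*(c) As the inputs range over a bounded set, the vectors in (b) with $c(\mathbf z)$ above a given number form a bounded set.*

We prove this in Appendix A.

### 8.2 A Training Set That Evaluates a Circuit

**Lemma 9** *Let $1\le r<\infty$, $P\ge2$ and $0<\theta\le1$. Let $\varepsilon,\eta>0$ satisfy $\varepsilon+3\eta<1$, and let $0<a\le w(\varepsilon+3\eta)$. Take an integer*
$$m\ge\max\{10^4,\,P,\,1/a,\,8(2/\eta)^r\}$$
*and a circuit whose load satisfies*
$$C\theta^2m^{16}\le e^{(P-2)a}.\tag{6}$$
*There are a training set with $Jm$ positives, $m$ negatives and $G+3$ weak rankers, and a continuous function $\xi$ on $[P-1,P]$ with $\xi(P-1)\le-1$ and $\xi(P)\ge1$, such that:*

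*(i) if $Y(1,\xi(p))=-1$, then $R_{r,\theta}(f_p)\le\eta$;*

*(ii) if $Y(1,\xi(p))=0$, then $R_r(f_p)\ge\varepsilon+\eta$;*

*(iii) if $Y$ is identically zero and $\theta\le1/(20m^2)$, then $R_r(f_p)\ge\varepsilon+\eta$ for every $p\ge1$.*

*For rational data, the training set can be written in time polynomial in $m$ and the description length of the circuit and parameters.*

**Proof** Put
$$I_0=\lceil(\varepsilon+2\eta)m\rceil,\qquad I_1=m-4-I_0,\qquad K_0=m-3.$$
Since $m\ge16/\eta$, we have $I_0\le(\varepsilon+3\eta)m$ and $I_1\ge(1-\varepsilon-3\eta)m$. Thus
$$ae^{a+1}\le I_1/I_0.\tag{7}$$
Define
$$a'=a\Big(1-\frac\theta m\Big),\qquad\kappa=20\theta,\qquad\rho=\frac1{m^{10}C},\qquad\delta=\frac1{m^{20}C^2},\qquad M=\frac J{\delta^2}.$$
Let $\Lambda=K_0$ if $\kappa\le m^{-2}$, and $\Lambda=0$ otherwise.

The coefficients of the weak rankers are named $\lambda,s,t,z_1,\dots,z_G$. The inputs of the circuit are $s$ and
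$$x:=8P\big(s-(P-\tfrac12)t\big).$$
We specify each example by its score, which is a linear form in the coefficients.

| Label | Role | Score | Copies |
|---|---|---|---|
| $+$ | high | $\lambda$ | $JI_1$ |
| $+$ | low | $-a\lambda$ | $JI_0$ |
| $+$ | fix $s$ | $-s$ and $2s$ | $J$ each |
| $+$ | raise the gates | $\rho\,c(\mathbf z)$ | $J$ |
| $+$ | constrain the gates | $M(\ell-z_j)$ | one for each $j$ and $\ell\in\mathcal S_j$ |
| $-$ | fix $pt$ | $t$ and $-2t$ | one each |
| $-$ | moving | $-a'\lambda+\kappa z_G$ | $K_0$ |
| $-$ | counterweight | $-a'\lambda-\Lambda\kappa z_G$ | one |

An affine rescaling puts each feature in $[0,1]$ without changing $\mathcal V$, so it does not change $f_p$. The claims about size and construction time follow from the table.

Let $\phi(\omega)=e^\omega+e^{-2\omega}$ and $\psi(\omega)=K_0e^\omega+e^{-\Lambda\omega}$. Minimizing $R_{p,\exp}$ is the same as minimizing $UV^{1/p}$, where
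$$U=I_1e^{-\lambda}+I_0e^{a\lambda}+\phi(s)+e^{-\rho c(\mathbf z)}+\frac1J\sum_j\sum_{\ell\in\mathcal S_j}e^{-M(\ell-z_j)},$$
$$V=\phi(pt)+e^{-pa'\lambda}\psi(p\kappa z_G).$$

*Step 1: First estimates, for all $p\ge1$.* We have $U,V\ge1$ everywhere, and $U=V=m$ at the origin. Since $\phi(\omega)\ge e^{|\omega|}$, every point with $UV^{1/p}\le m^2$ satisfies
$$\max\{|s|,\,|t|,\,-\lambda,\,a\lambda,\,-\rho c(\mathbf z)\}\le2\ln m,\qquad|x|\le m^3,\qquad d_j\ge-\frac{\ln(Jm^2)}M\ge-\delta.$$
By Lemma 8(c) this set is bounded, so the minimum is attained.

Differences of scores determine $\lambda,s,t$ linearly. The constraint examples then determine $z_1,\dots,z_G$ in turn. By Lemma 1, the minimizing coefficients are therefore unique and continuous in $p$. From now on $\lambda,s,t,\mathbf z,U,V$ denote values at the minimizer.

Since $\partial V/\partial\lambda<0$, stationarity gives $\partial U/\partial\lambda>0$. Together with (7), this implies $\lambda\ge1$.

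For any inputs with $|s|,|x|\le m^3$, Lemma 8(a) and the choice of $M$ give
$$\rho|c(\hat{\mathbf z})|\le2m^{-7},\qquad e^{-M\delta}\le\delta^2\le\rho C\delta.\tag{8}$$
The second estimate bounds the last term of $U$ at $\hat{\mathbf z}$.

*Step 2: A condition for a correct output, for all $p\ge1$.* Let $\hat{\mathbf z}$ correspond to the inputs of the minimizer. We claim that
$$\kappa e^{-pa'}|\psi'(p\kappa\hat z_G)|\le\frac\rho{4m^2}\quad\Longrightarrow\quad|z_G-Y(s,x)|\le14C\delta.\tag{9}$$
By Lemma 8(a), it suffices to rule out $D:=|z_G-\hat z_G|>12C\delta$. Suppose that this inequality holds. Replace $\mathbf z$ by $\hat{\mathbf z}$, and call the new values $\hat U,\hat V$. By convexity of the exponential, Lemma 8(b) and (8),
$$U-\hat U\ge\rho e^{-\rho c(\hat{\mathbf z})}\big(c(\hat{\mathbf z})-c(\mathbf z)\big)-\rho C\delta\ge\frac\rho2(D-6C\delta)>\frac{\rho D}4.$$
Thus $\ln(U/\hat U)\ge(U-\hat U)/U>\rho D/(4m^2)$. On the other hand, convexity of $\psi$, with $V\ge1$ and $\lambda\ge1$, gives
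$$\frac1p\ln\frac{\hat V}V\le\kappa e^{-pa'}|\psi'(p\kappa\hat z_G)|\,D\le\frac{\rho D}{4m^2}.$$
The replacement lowers $UV^{1/p}$, a contradiction.

*Step 3: The moving negatives have little influence.* If $\Lambda=K_0$, then $\psi$ is minimized at zero, and for $\omega\le0$,
$$|\psi'(\omega)|=K_0\big(e^{K_0|\omega|}-e^{-|\omega|}\big)\le m^2|\omega|e^{m|\omega|}.\tag{10}$$
Let $p\in[P-1,P]$ and $-p\kappa\le\omega\le0$. For either value of $\Lambda$,
$$|\psi'(\omega)|\le3m^3\kappa,\qquad\psi(\omega)-\inf\psi\le m^5\kappa^2,\qquad\psi(\omega)\le m.\tag{11}$$
For $\Lambda=K_0$, this follows from $|\omega|\le m\kappa\le1/m$, from (10), and from convexity. For $\Lambda=0$, all three left sides are at most $m$, and $\kappa>m^{-2}$.

Since $pa'\ge(P-1)(1-1/m)a\ge(P-2)a$, assumption (6) yields
$$\kappa^2e^{-pa'}\le400m^{-6}\rho.\tag{12}$$
If $\hat z_G\in[-1,0]$, then (11) and (12) give
$$\kappa e^{-pa'}|\psi'(p\kappa\hat z_G)|\le\frac{1200\rho}{m^3}\le\frac\rho{4m^2},$$
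so the hypothesis of (9) holds.

*Step 4: The input follows $p$.* Let $p\in[P-1,P]$. The function $\phi$ is minimized at $s_0=(\ln2)/3$, with $\phi(s_0)<2$. Since $\phi''\ge2$, we have $\phi(\omega)\ge\phi(s_0)+(\omega-s_0)^2$.

Compare the minimizer with the point that has the same $\lambda$, has $(s_0,s_0/p)$ in place of $(s,t)$, and has all slacks equal to $\delta$. Its output lies in $[-1,0]$. Call its values $U',V'$, and put $\zeta=7m^{-7}$.

By (8) and Lemma 8(b), the term $e^{-\rho c}$ is at least $1-3m^{-7}$ in $U$ and at most $1+3m^{-7}$ in $U'$. The last term of $U'$ is at most $m^{-7}$. Using (11) and (12) for $V'$, we obtain
$$U-U'\ge(s-s_0)^2-\zeta,\qquad V-V'\ge(pt-s_0)^2-\zeta,\qquad V'\le2m.$$
In particular, $U'/U$ and $V'/V$ are at most $1+\zeta$. Optimality then gives
$$U/U'\le1+\zeta,\qquad V/V'\le(1+\zeta)^p\le1+2m\zeta.$$
Since $U\le m^2$ and $V'\le2m$, it follows that $U-U'\le m^2\zeta$ and $V-V'\le4m^2\zeta$. Both squares above are therefore at most $5m^2\zeta\le m^{-4}$.

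Hence $0.23\le s\le0.24$, and $pt/s=1+\beta$ with $|\beta|\le9m^{-2}$. Define the continuous function
$$\xi(p):=\frac xs=8P\Big(1-\frac{P-1/2}p(1+\beta)\Big).$$
It satisfies $\xi(P)\ge4-72/m\ge1$ and $\xi(P-1)\le-4+108/m\le-1$.

*Step 5: Reading the list.* For $p\in[P-1,P]$, we have $Y(s,x)=sY(1,\xi(p))\in[-s,0]$. So $\hat z_G\in[-1,0]$, and (9) applies by Step 3. The score of a low positive minus that of a moving negative is
$$\Gamma=-\theta\Big(\frac{a\lambda}m+20z_G\Big),\qquad\text{where }m^{-2}\le\frac{a\lambda}m\le1.$$

If $Y(1,\xi(p))=-1$, then $z_G\le-0.2$ and $\Gamma\ge3\theta$. Each moving negative lies more than $\theta$ below all high and low positives, so its height at margin $\theta$ is at most $4/m$. There are only three other negatives. Thus
$$R_{r,\theta}(f_p)\le4/m+(3/m)^{1/r}\le\eta,$$
which is (i).

If $Y(s,x)=0$, then $20z_G\ge-280C\delta>-m^{-2}$, so $\Gamma<0$. Each moving negative lies above all low positives. Thus
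$$R_r(f_p)\ge R_1(f_p)\ge(1-3/m)(\varepsilon+2\eta)\ge\varepsilon+\eta,$$
which is (ii).

For (iii), this last argument applies once we verify the hypothesis of (9) for every $p\ge1$. Here $\Lambda=K_0$, $\kappa\le m^{-2}$, $|\hat z_G|\le2C\delta$ and $a'\ge1/(2m)$. For $\omega=p\kappa\hat z_G$ we therefore have $m|\omega|\le pa'/2$. By (10),
$$\kappa e^{-pa'}|\psi'(\omega)|\le2C\delta\,pe^{-pa'/2}\le\frac{2C\delta}{a'}\le4mC\delta\le\frac\rho{4m^2}.\qquad■$$

### 8.3 Many Reversals from Three Gates

**Proof** *(Of the lower bound in Theorem 2)* Let $n$ be an odd positive integer. For integers $-n\le l\le n$, put $\ell_l=l^2s-2lnx$. Consider the circuit
$$z_1=\min_{l\text{ even}}\ell_l,\qquad z_2=\min_{l\text{ odd}}\ell_l,\qquad z_3=\min\{0,z_1-z_2\}.$$
At the input $(1,\xi)$ we have $\ell_l=(n\xi-l)^2-n^2\xi^2$. So $z_1-z_2=D_{\rm even}^2-D_{\rm odd}^2$, where these are the distances from $n\xi$ to the even and odd integers of $[-n,n]$.

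If $|\xi|\le1$, then $D_{\rm odd}\le1$. Otherwise $D_{\rm odd}\le D_{\rm even}$. Hence $Y(1,\xi)\ge-1$, as required. Moreover, $Y(1,l/n)$ equals $-1$ for even $l$ and $0$ for odd $l$.

We have $c_3=1$, $c_1=c_2=3$, $c_0\le1+24n^2$ and $c_{-1}\le1+12n^2$. The load is at most $45n^2$.

Apply Lemma 9 with $\eta=(1-\varepsilon)/(3P)$ and $a=w(\varepsilon+3\eta)$. Then $a=w(\varepsilon)-O(1/P)$ and $a\ge w((1+\varepsilon)/2)>0$, so we may take $m=O(P^r)$. Condition (6) holds whenever
$$n\le X:=\frac{e^{(P-2)a/2}}{7\theta m^8},$$
and $X\ge A_1P^{-8r}e^{w(\varepsilon)P/2}/\theta$ for a suitable $A_1$. If $X<1$, the claimed bound is trivial. Otherwise take the largest odd $n\le X$.

The first times at which $\xi(p)$ reaches the values $l/n$ increase strictly with $l$. By (i) and (ii), the times for each even $l$ and its successor form a reversal. This gives $n\ge X-2$ reversals with $G+3=6$ weak rankers. ■

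### 8.4 Encoding a Formula

To retain the exponent, we must enumerate $2^n$ assignments with load about $4^n$. We use iterated tent maps. Their oscillations were used for depth separation by Telgarsky (2016), and the weight ratio four appears in Yarotsky's (2017) expansion of the parabola.

**Lemma 10** *Given a CNF formula with $n\ge2$ variables and $n'\ge1$ nonempty clauses, one can construct in polynomial time a circuit of load $O(nn'4^n)$ with these properties:*

- *If the formula is unsatisfiable, then $Y$ is identically zero.*
- *If it is satisfiable, then $Y(1,\xi)=-1$ for some $\xi\in[-1,1]$.*
- *If the all-false assignment does not satisfy it, then $Y(1,\xi)=0$ for all $\xi\le-1$.*

**Proof** Put $\sigma=2+2/n$. Starting with $z_0=x$, use the gates
$$z_j=\min\{(\sigma-1)s+\sigma z_{j-1},\;(\sigma-1)s-\sigma z_{j-1}\},\qquad1\le j<n.$$
Number the variables from $0$ to $n-1$, and regard variable $j$ as true when $z_j\ge0$. For clause $l$, add a gate $y_l$ that takes the minimum of $-z_j$ over its positive literals and $z_j$ over its negated literals. Finish with the gate
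$$y=\min\{s,\,-(n+1)y_1,\dots,-(n+1)y_{n'}\}$$
and the output $\min\{0,-y\}$. Since $y\le s$, we have $Y(1,\xi)\ge-1$.

If the encoded assignment falsifies clause $l$, then $y_l\ge0$ and the output is zero. This proves the first property. It also proves the third, because $s=1$ and $z_0\le-1$ imply $z_j\le-1$ for all $j<n$.

For the second property, take a satisfying assignment with signs $\chi_j\in\{-1,1\}$, and let $s=1$. Set $z_{n-1}=\chi_{n-1}$ and, working backward,
$$z_{j-1}=\chi_{j-1}(\sigma-1-z_j)/\sigma.$$
These values satisfy the gate equations and have the prescribed signs. By induction, $1/(n+1)\le|z_j|\le1$. Every clause gate is then at most $-1/(n+1)$, so $y=1$ and the output is $-1$.

It remains to bound the load. The last two gates contribute $1$ and $3$, and each clause gate contributes $6n+7\le10n$. For the variables,
$$c_{n-1}\le21nn',\qquad c_j\le21nn'+2\sigma c_{j+1}\quad(0\le j<n-1).$$
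Since $(2\sigma)^n\le e4^n$, these numbers sum to $O(nn'4^n)$. Finally, $c_{-1}=7+2(\sigma-1)\sum_{j=1}^{n-1}c_j$ obeys the same bound. ■

**Proof** *(Of Theorem 5)* In both parts we apply Lemma 9 to the circuit of Lemma 10. If the formula is satisfiable, continuity of $\xi$ and (i) give a $p\in[P-1,P]$ with $R_{r,\theta}(f_p)\le\eta$. If it is unsatisfiable, (iii) will apply.

For (a), we may assume that the all-false assignment fails, since this can be checked first. Choose a rational $0<\eta\le\alpha/4$, and set $\varepsilon=1-4\eta$, $r=1$ and $P=2$. Fix an admissible rational $a$ and integer $m$. The choice $\theta=1/(Cm^8)$ satisfies (6) and the condition in (iii), and has polynomial bit length.

Since $\xi(1)\le-1$, part (ii) gives $\mathrm{AUC}(f_1)\le3\eta\le\alpha$. For an unsatisfiable formula, (iii) gives this bound at every $p\ge1$. For a satisfiable formula, some $p\in[1,2]$ has $\mathrm{AUC}(f_p)\ge1-\eta\ge1-\alpha$.

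For (b), use continuity of $w$ to choose rational constants $\varepsilon'\ge\varepsilon$, $\eta>0$ and $a$ with
$$\varepsilon'+3\eta<1,\qquad(1-\gamma)w(\varepsilon)<a\le w(\varepsilon'+3\eta).$$
Set $m=(n+n')^2$, $\theta=1/(20m^2)$ and $\alpha=\eta$. Condition (6) holds for a suitable integer
$$P=\frac{2n\ln2}a+O(\ln(n+n')).$$
For all sufficiently large $n$, the conditions on $m$ hold as well. Lemma 9, with $\varepsilon'$ in place of $\varepsilon$, reduces satisfiability to the problem in (b) in polynomial time.

An algorithm with the stated running time would then decide satisfiability in time $2^{n(1-\gamma)w(\varepsilon)/a}$ times a polynomial. Since $(1-\gamma)w(\varepsilon)/a<1$, this contradicts SETH. ■

The same circuit gives small examples with many reversals. Take the single clause asserting that variable $n-1$ is true, and let $s=1$. Whenever $z_{j-1}$ crosses $[-1,1]$, the gate $z_j$ crosses it upward and then downward. So $z_{n-1}$ makes at least $2^{n-2}$ successive descents from $1$ to $-1$ as $\xi(p)$ crosses $[-1,1]$, and each descent is a reversal. The load is $O(n4^n)$. With the parameters of Section 8.3 and a fixed margin, this attains the exponent $w(\varepsilon)/2$ with $O(P)$ weak rankers and $O(P^{r+1})$ examples.

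## 9. Conclusions

For each $p$, the P-Norm Push has a unique minimizer, and its weights follow a path of bounded energy. At a fixed margin, the training error can nevertheless rise by $\varepsilon$ as many as $e^{(w(\varepsilon)/2+o(1))P}$ times before the push reaches $P$. No training set allows a larger exponent. Grid search over $p$ succeeds with that many runs, up to a factor logarithmic in $K$, and under SETH the exponent cannot be reduced.

## Appendix A.

**Proof** *(Of Lemma 8)* For $\tau\in\{-1,0,1\}$, regard $Q_\tau:=c(\mathbf z)+\tau z_G$ as a function of the inputs and the slack vector $\mathbf d$. It is continuous and piecewise linear, and it vanishes at the origin.

On a linear piece, fix a minimizing form for every gate. Let $\beta_{lj}$ be the coefficient of $z_j$ in the form chosen for gate $l$, so that $|\beta_{lj}|\le b_{lj}$. The chain rule gives $\partial Q_\tau/\partial d_j=-\mu_j$, where
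$$\mu_j=c_j+\tau\mathbf 1_{[j=G]}+\sum_{l>j}\beta_{lj}\mu_l.$$
If $0\le\mu_l\le2c_l$ for all $l>j$, the last sum has absolute value at most $c_j-1$. Backward induction therefore gives $0\le\mu_j\le2c_j$ for every gate, with $\mu_j\ge1$ when $\tau=0$. The same estimate bounds the absolute derivatives in $s$ and $x$ by $c_{-1}$ and $c_0$.

These derivative bounds give the estimate on $c(\hat{\mathbf z})$ in (a). They also give the estimate on $\hat z_G-Y(s,x)$, because $z_G=(Q_1-Q_{-1})/2$ and zero slacks give the exact output. The zero form in $\mathcal S_G$ gives $\hat z_G\le0$.

Now fix the inputs and suppose that all $d_j\ge-\delta$. Then
$$Q_{\pm1}(\mathbf d)\le Q_{\pm1}(-\delta\mathbf 1)\le Q_{\pm1}(\delta\mathbf 1)+4C\delta,$$
which proves (b). Also,
$$c(\mathbf z)\le Q_0(-\delta\mathbf 1)-\sum_j(d_j+\delta).$$
For bounded inputs, a lower bound on $c(\mathbf z)$ thus bounds all slacks, and hence bounds $\mathbf z$. This proves (c). ■
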